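# MONOTONE OR UNIVERSAL: A COMMUNICATION DICHOTOMY FOR THE BLOCK-PARALLEL SOLUTION OF CONVECTION–DIFFUSION–REACTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a convection–diffusion–reaction system can be solved in parallel with total communication nearly proportional to the interfaces between subdomains. We consider a family of five- and seven-point schemes that includes centered, upwind, and exponentially fitted differences. The coefficients obey only pointwise bounds, and the condition number and the inverse tolerance are polynomial in the number $N$ of unknowns. If the bounds make the scheme monotone, then polylogarithmically many bits per interface variable suffice. Otherwise, in the worst case, every algorithm must send $N/(\log N)^{O(1)}$ bits between the two halves of the grid. This holds even with unlimited local computation, arbitrary messages, and randomization. For centered differences without a reaction term, the transition occurs exactly at cell Péclet number 1. Under any larger bound, $\Omega(N)$ bits are needed to reach a fixed inverse-polynomial tolerance and failure probability, already at condition number $O(N)$. The cause is universality: such a scheme can reproduce any nearest-neighbor linear system exactly, on a grid larger by only a constant factor.

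**Key words.** block-parallel, cell Péclet number, communication complexity, convection–diffusion, discrete maximum principle, domain decomposition, indefinite systems

**AMS subject classifications.** 65F10, 65N06, 65N55, 65Y05, 68Q17

## 1. Introduction.

A block-parallel solver assigns blocks of equations to processors, which alternate between local work and the exchange of data. The CARP algorithm of Gordon and Gordon [13] is a particularly robust example. When its blocks correspond to subdomains, an iteration transmits only variables on the interfaces. CARP was tested on centered-difference discretizations of

$$\Delta u+\beta\cdot\nabla u+\sigma u=F \tag{1}$$

with strong convection or with $\sigma>0$. It converged in cases where several preconditioned Krylov methods failed. However, it took hundreds or thousands of iterations, so its total traffic exceeded the number of unknowns.

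Is this a weakness of the method or a property of the equations? One might hope that a better preconditioner or coarse space would be equally robust and need only a few exchanges of interface data. We show that, in the worst case, this is possible exactly when the discretization is monotone.

Consider a grid of $N$ nodes in dimension $d=2$ or $3$, with mesh width $h$. Assume that the cell Péclet numbers $h|\beta_i|/2$ are at most $P$ and that $-1\le h^2\sigma\le Q$, where $P,Q\ge0$ are fixed. Assume also that the condition number and the inverse tolerance are polynomial in $N$. For the schemes of section 3.1, the following cases are exhaustive.

- If $Q=0$ and no off-diagonal entry can have the wrong sign, then $(\log N)^{O(1)}$ bits per interface variable suffice, for every partition (Theorem 1).
- If an off-diagonal entry can have the wrong sign, however slightly, then $\Omega(N)$ bits must cross the middle plane of the grid when different processors hold the two halves (Theorem 4(a)).
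- If $Q>0$, however small, then $\Omega(N/\log^dN)$ bits must cross that plane, even without convection (Theorem 4(b)).

The lower bounds are stated for a sufficiently small inverse-polynomial tolerance and failure probability. They lose one factor of $\log N$ when both equal $1/3$. Sending the whole system to one processor costs $O(N\log N)$ bits, so outside the monotone case this is optimal up to logarithms.

The lower bounds rest on two universality theorems. Nonmonotone convection lets a cube of $2^d$ nodes act as an exact arithmetic gate (Theorem 2). A positive reaction term lets an array of resonant wells imitate an arbitrary local system (Theorem 3). The coefficient fields in these constructions have fine-scale structure. The results therefore limit general-purpose solvers, and do not assert that the particular test problems of [13] are hard.

Section 2 reviews earlier work, and section 3 contains the definitions and main proofs. Section 4 draws consequences for iteration counts and running time, and section 5 lists open questions. Two technical lemmas are proved in the appendices.

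## 2. Relation to previous work.

The cell Péclet condition is classical as a criterion for the discrete maximum principle [19]. The difficulties of standard iterations on indefinite problems are surveyed by Ernst and Gander [10]. Those analyses concern accuracy or particular methods.

Communication lower bounds in numerical linear algebra usually fix the arithmetic operations to be performed [3]. Dereziński, Epperly, and Meyer [9] prove optimal bounds for algorithms restricted to matrix-vector products. For unrestricted messages, the bounds in [2, 12, 22] for approximate quadratic minimization are essentially the cost of sending one vector per machine. Quadratic bounds are known for exact solution [23] and for exact computation with rational messages [16]. These results do not exclude an approximate solver for (1) whose traffic is nearly proportional to the interface.

Kyng and Zhang [15] showed that several classes of matrices slightly larger than the graph Laplacians are as hard to solve as general matrices. This is the closest precedent for our universality theorems. Here the grid and the difference scheme are prescribed, and only the velocity or the reaction coefficient may vary. Our constructions use the planar crossover trick [17], the multiple-well approximation [14], and mediator vertices similar to those of [18].

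The upper bound adapts known tools for directed Laplacians. Lemma 1 is a variant of the sparsification of Cohen et al. [7], and the successive halving of a shift comes from [1, 8]. We include proofs because the equations are distributed and the cost must depend on the interface alone. The use of moment inequalities to bound communication is also established; see, e.g., [11]. We prove the inequality for minors that is needed here. One step in it is a form of Yang's bound for fermion pairs [24].

## 3. Mathematical development.

### 3.1. Background and the model of communication.

Let $d\in\{2,3\}$, let $H$ be a multiple of 4, and put $N=H^d$ and $h=1/(H+1)$. The grid is $\{1,\dots,H\}^d$, and $u=0$ outside it. With $p_i=h\beta_i/2$ and $q=h^2\sigma$, we discretize (1) as $Au=f$, where

$$(Au)(x)=\sum_{i=1}^d\Big[\varphi(p_i(x))\big(u(x)-u(x+e_i)\big)+\varphi(-p_i(x))\big(u(x)-u(x-e_i)\big)\Big]-q(x)u(x). \tag{2}$$

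Here $\varphi$ is any continuous function with $\varphi(0)=1$ and $\varphi(p)-\varphi(-p)=2p$. Centered differences have $\varphi(p)=1+p$, upwinding has $\varphi(p)=1+2\max(p,0)$, and exponential fitting has $\varphi(p)=p+p\coth p$.

Norms are Euclidean or spectral unless marked otherwise. Constants, including the generic constant $C$, may depend on $\varphi$, $P$, and $Q$.

**Definition 1.** *Given $\kappa\ge1$, a system (2) is* admissible *if $|p_i|\le P$ and $-1\le q\le Q$ everywhere, $\|A^{-1}\|\le\kappa$, and $\|f\|\le1$. The triple $(\varphi,P,Q)$ is* monotone *if $Q=0$ and $\varphi\ge0$ on $[-P,P]$.*

Since $\|A\|=O(1)$, the condition number of an admissible system is $O(\kappa)$.

The nodes are partitioned among the processors. Each processor knows the partition and all the parameters, but it knows the coefficients and the right-hand side only at its own nodes. Its *variables* are the unknowns at those nodes and at their neighbors. A variable is *shared* if it belongs to several processors, and *private* otherwise. Let $g$ be the number of shared variables, counted with multiplicity. The *bisection* is the partition into $x_1\le H/2$ and $x_1>H/2$. It has $g=4H^{d-1}$.

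**Definition 2.** *In a* protocol*, the processors exchange bits. Each bit is an arbitrary measurable function of the sender's data, the bits it has seen, and a common random source. At the end, each processor outputs values for its variables, and all copies of a shared variable agree. The protocol is* $\varepsilon$-accurate *if, on every admissible system, its output satisfies $\|A\tilde u-f\|\le\varepsilon$ with probability at least $1-\varepsilon$. Its* cost *is the worst-case total number of bits sent.*

### 3.2. The monotone case.

Put $L=\log(N\kappa/\varepsilon)$. Call a positive number *moderate* if its logarithm is $O(L)$ in absolute value. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $F$ be a nonnegative $n\times n$ matrix with zero diagonal, where $n$ and the entries are at most $e^{O(L)}$. Put $\mathcal E_F(y)=\sum_{i,j}F_{ij}(y_i-y_j)^2$. For every fixed $C$ there is a matrix $\tilde F$, described by $O(nL^7)$ bits, such that for all $y,z$,*

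$$|y^T(\tilde F-F)z|\le\tfrac18\sqrt{\mathcal E_F(y)\,\mathcal E_F(z)}+e^{-CL}\|y\|\|z\|.$$

In the monotone case, $A$ is a nonsingular M-matrix with nonnegative row sums. We use standard properties of such matrices [4]. Eliminating the private variables gives a system $My=\hat f$ on the shared variables. The matrix $M$ is again an M-matrix with nonnegative row sums and bounded entries, and $\|M^{-1}\|\le\kappa$.

The inverse of the private block is nonnegative and is bounded entrywise by the corresponding block of $A^{-1}$. Hence $\|\hat f\|\le e^{O(L)}$. Each processor can compute its own rows of $My=\hat f$, and these involve only its own shared variables. Write $M_\alpha=M+\alpha I$.

**Algorithm 1.**

**Initialization:** Eliminate the private variables. Set $\pi=\mathbf 1$ and $\alpha=CN$, so that $M_\alpha^T\pi\ge0$.

**Iterative step:**

1. Each processor receives its part of $\pi$ and forms its rows of $K=\operatorname{diag}(\pi)M_\alpha$. It sends their diagonal entries to processor 1, together with the description from Lemma 1 of their negated off-diagonal part. Processor 1 assembles the approximation $\tilde K$.
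2. Using $\tilde K$ as described below, find $\pi'$ with $\frac12\mathbf 1\le M_{\alpha/2}^T\pi'\le\frac32\mathbf 1$. Replace $(\alpha,\pi)$ by $(\alpha/2,\pi')$.

**Final step:** When $\alpha\le e^{-CL}$, perform step 1 once more and solve $M_\alpha y=\hat f$ approximately. Distribute $y$ and recover the private variables locally.

**Theorem 1.** *Suppose that $(\varphi,P,Q)$ is monotone. For every partition, every $\kappa\ge1$, and every $0<\varepsilon\le1/3$, there is a deterministic $\varepsilon$-accurate protocol of cost $O(g\log^8(N\kappa/\varepsilon))$.*

*Proof.* We maintain the invariant that $M_\alpha^T\pi\ge0$ and that the entries of $\pi$ are moderate. Then $K$ has nonnegative column sums, and its $i$th row sum is at least $\alpha\pi_i$. If $-F$ is the off-diagonal part of $K$, it follows that

$$|y|_K^2:=y^TKy\ \ge\ \tfrac12\mathcal E_F(y)+\tfrac12\alpha\sum_i\pi_iy_i^2 .$$

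Thus $|\cdot|_K$ is a norm, equivalent to the Euclidean norm up to moderate factors. Summing Lemma 1 over the processors and using the Cauchy–Schwarz inequality gives

$$|y^T(\tilde K-K)z|\le\tfrac13|y|_K|z|_K .$$

If $\tilde Ky=(\tilde K-K)z$, then $\frac23|y|_K^2\le y^T\tilde Ky\le\frac13|y|_K|z|_K$. Hence $\tilde K$ is nonsingular, and Richardson's iteration preconditioned by $\tilde K$ halves the error in this norm. The same holds for the transposes. A product with $K$ or $K^T$ requires the exchange of $O(g)$ numbers. So a system with matrix $M_\alpha$ or $M_\alpha^T$ can be solved to any moderate accuracy with $O(gL)$ numbers.

Since $M_\alpha^{-1}\ge0$ and $M_\alpha\mathbf 1\ge\alpha\mathbf 1$, we have $\|M_\alpha^{-1}\|_\infty\le1/\alpha$. Therefore the iteration

$$z\leftarrow M_\alpha^{-T}\big(\mathbf 1+\tfrac\alpha2z\big)$$

halves the error in the $1$-norm and converges to $M_{\alpha/2}^{-T}\mathbf 1$. It produces $\pi'$ in $O(L)$ steps. The inequalities in step 2 imply

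$$(2M_{ii}+\alpha)^{-1}\le\pi_i'\le3N/\alpha ,$$

so the invariant is preserved.

In the final step, the shift contributes a residual of at most $2\alpha\kappa\|\hat f\|\le\varepsilon/2$. Exact recovery of the private variables leaves the norm of the residual unchanged.

Both iterations contract in norms that are moderately equivalent to the Euclidean norm, and all quantities are bounded by $e^{O(L)}$. It therefore suffices to transmit every number with $O(L)$ bits. Each of the $O(L)$ phases costs $O(gL^7)$ bits in step 1 and $O(gL^3)$ bits in step 2. □

### 3.3. Gate networks.

The nonmonotone cases are treated in three steps. We first express an arbitrary local system as a network of two-input gates. We then realize such networks by the scheme (2). Finally, we exhibit a local system that requires much communication.

**Definition 3.** *A* local system *of side $n$ is a nonsingular system $By=b$ with $\|B\|\le1$ and $\|b\|\le1$, having $k$ unknowns and $k$ equations at each node of $\{1,\dots,n\}^d$. The equations at a node involve only the unknowns at that node and at its $2d$ neighbors.*

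The number $k$ is fixed, and constants may depend on it. Write $[s,t]_\theta=(1-\theta)s+\theta t$.

**Definition 4.** *A* gate network *$Ew=\hat f$ has one unknown $w_c$ for each cell $c$ of a cubic array, with $w=0$ outside the array. The equation of cell $c$ is*

$$w_c=[w_{c'},w_{c''}]_{\theta_c}+\hat f_c ,$$

*where $c'$ and $c''$ are neighbors of $c$ along two different axes. We say that $c$* reads *these cells. A* copy *is a cell with $\theta_c=0$ that reads only $c'$.*

**Lemma 2.** *There is a constant $T$ such that every local system of side $n$ has a gate network of side $Tn$, consisting of one tile of side $T$ for each node, with the following properties.*

1. *The wiring does not depend on $B$. No two cells read each other, the cells on the surface of a tile are copies, and the exterior is read only across the lower face normal to $e_2$.*
2. *The $\theta_c$ are bounded, and those in tile $v$ depend only on the equations at $v$.*
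3. *$\|E^{-1}\|=O(\|B^{-1}\|+n)$.*
4. *Each tile has $k$ signal cells. If $\hat f=b$ on the signal cells and $\hat f=0$ elsewhere, then $w=y$ on the signal cells.*

*Proof.* Gates form only affine combinations, so we represent the unknowns as differences. Tile $v$ has signal values $s_{v,1},\dots,s_{v,k}$ and a reference value $o_v$. Apart from the terms $\hat f_c$, we impose

$$o_v=o_{v-e_2},\qquad s_{v,a}=o_v+\sum_{v',a'}(I-B)_{va,v'a'}\,(s_{v',a'}-o_{v'}), \tag{3}$$

with $o=0$ outside the array.

Let $J\le(2d+1)k$ be the number of terms in the sum. For a term $\gamma(s-o')$, three gates compute

$$\big[\,o_v,\ [\,o',[o_v,s]_{1/2}\,]_2\,\big]_{J\gamma}=o_v+J\gamma(s-o').$$

A further $J-1$ gates, with parameters $1/2,1/3,\dots,1/J$, average these $J$ values. This gives the right side of (3).

Each tile thus contains one of finitely many circuits. Draw them in a cube of sufficiently large fixed side $T$. Wires are chains of copies. They enter each gate along two different axes and meet the faces of the tile at fixed positions.

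For $d=3$ the wires need not cross. For $d=2$, replace a crossing of values $s$ and $t$ by the planar circuit

$$z=[s,t]_{1/2},\qquad [s,z]_2=t,\qquad [t,z]_2=s .$$

The unused cells of a tile are made copies along a forest rooted at the used cells. Properties 1 and 2 follow.

Now let $\hat f$ be arbitrary. A crossing acts as two separate wires, up to a bounded combination of its own terms $\hat f_c$. Every relation in (3) passes through boundedly many cells. So (3) holds up to an error vector of norm $O(\|\hat f\|)$.

The first relation gives $\|o\|=O(n\|\hat f\|)$. The second gives $\|B(s-o)\|=O(\|\hat f\|)$. Every other cell value is a bounded combination of nearby entries of $s$, $o$, and $\hat f$. This proves property 3, including nonsingularity. For the right-hand side in property 4, we get $o=0$ and $s=(I-B)s+b$. □

### 3.4. Universality of nonmonotone convection.

A *tiled embedding* of a local system is a system (2) together with an array of $n^d$ congruent cubes in the grid, one for each node $v$. It must satisfy three conditions.

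- The data of (2) in cube $v$ depend only on the equations at $v$. The data outside the cubes do not depend on $(B,b)$.
- The unknowns at $v$ are recovered from those equations and the values of $u$ in cube $v$.
- If $n$ is even, the bisection separates the cubes with $v_1\le n/2$ from the others.

**Theorem 2.** *Suppose that $\varphi$ takes a negative value on $[-P,P]$. If $H\ge2Tn$, every local system of side $n$ has a tiled embedding with $|p_i|\le P$, $q=0$, $\|f\|\le1$, and*

$$\|A^{-1}\|=O(\|B^{-1}\|+H),$$

*in which the entries of $y$ are exactly the values of $u$ at designated nodes.*

*Proof.* Since $\varphi(-p)\le\varphi(p)$ for $p\ge0$, there is $p^*\in(0,P]$ with $\varphi(-p^*)<0$. Choose $p_0>0$ such that $\varphi\ge1/2$ on $[-p_0,0]$. Put

$$\eta=\min\{|\varphi(-p^*)|,\ p_0,\ 1/4\}.$$

For $|\lambda|\le\eta$, let $p(\lambda)$ be the least positive solution of $\varphi(-p)=\lambda$. It lies in $(p_0,P]$, and

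$$p_0\le\varphi(p(\lambda))=\lambda+2p(\lambda)\le2P+1. \tag{4}$$

Divide the grid into cells of $2^d$ nodes. Place the network of Lemma 2 against the lower face normal to $e_2$, centered along $e_1$ if $n$ is even. Let every remaining cell copy its neighbor in the direction $+e_2$. These extra chains end at the upper boundary. The enlarged network therefore satisfies $\|E^{-1}\|=O(\|B^{-1}\|+H)$.

Along each axis $i$, a node $x$ has one neighbor inside its cell and one outside. Take $p_i(x)=p(\lambda)$ if the inner neighbor is $x+e_i$, and $p_i(x)=-p(\lambda)$ otherwise. In the equation at $x$, the outer neighbor then has weight $\lambda$, and the inner neighbor has the positive weight (4). The value $\lambda\in[-\eta,\eta]$ can be chosen separately for every $x$ and $i$.

In cell $c$, choose a node $x_c$ adjacent to both $c'$ and $c''$. This is possible because these cells lie along different axes. Give its two outer neighbors $x'\in c'$ and $x''\in c''$ the weights $\tau(1-\theta_c)$ and $\tau\theta_c$. Here $\tau\in(0,1)$ is a constant small enough that all these weights lie in $[-\eta,\eta]$. Set all other outer weights to zero.

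The equations at the other nodes of the cell form a Dirichlet problem on the cell, with positive weights and boundary value $u(x_c)$. By (4) and the maximum principle,

$$u(x)-u(x_c)=O\big(\|f|_{c\setminus\{x_c\}}\|\big)\qquad(x\in c).$$

The equation at $x_c$ becomes

$$\tau\big(u(x_c)-[u(x'),u(x'')]_{\theta_c}\big)=f(x_c)+O\big(\|f|_{c\setminus\{x_c\}}\|\big).$$

Hence $w_c=u(x_c)$ satisfies $Ew=\hat f$ with $\|\hat f\|=O(\|f\|)$. This gives the bound on $\|A^{-1}\|$.

If $f$ is supported on the nodes $x_c$, then $u$ is constant on each cell and $\hat f_c=f(x_c)/\tau$ exactly. Taking $f=\tau b$ at the nodes $x_c$ of the signal cells completes the proof. □

### 3.5. Universality of a positive reaction term.

Without convection the matrix is symmetric, and cells cannot be isolated exactly. We use wells separated by absorbing layers of logarithmic width.

**Theorem 3.** *Suppose that $Q>0$, and fix $\alpha\ge1$. There is a constant $C$ with the following property. If $H\ge Cn\log H$, every local system of side $n$ with $\|B^{-1}\|\le N^\alpha$ has a tiled embedding with $p=0$, $|q|\le\min(Q,1)$, $\|f\|\le1$, and $\|A^{-1}\|\le N^C$. From any $\tilde u$ with $\|A\tilde u-f\|\le N^{-C}$, the vector $y$ is recovered with error at most $N^{-\alpha}$.*

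*Proof.* We may assume that $Q\le1/2$.

*Step 1: moving the data to the diagonal.* Take $E$ from Lemma 2 and form the symmetric matrix

$$E'=\begin{pmatrix}0&E\\E^T&0\end{pmatrix}.$$

Its graph has an equation vertex and a variable vertex for each cell, and its degrees are at most $2d$. For $d=2$ it is planar, because the sides through which a cell reads are consecutive and are disjoint from the sides through which it is read.

After a constant magnification, we can therefore draw a subdivision of this graph, tile by tile, as an induced subgraph of $\mathbb Z^d$. Each edge becomes a path with a bounded positive number of interior vertices.

Fix a large constant $C_1$. Replace every edge weight of modulus below $N^{-C_1}$ by $N^{-C_1}$. This changes the inverse of $E'$ by less than $N^{-\alpha-1}$.

We define a symmetric matrix $S$ on the induced subgraph, with entry $-1$ for each adjacent pair and with a suitable diagonal. Consider an edge of weight $\omega$. Give the first interior vertex of its path the diagonal entry $s$, and give the other interior vertices the entry $3$. Call the resulting tridiagonal block $S_0$.

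Eliminating this block couples the endpoints with weight $-1/\det S_0$. The determinant is a nonconstant affine function of $s$, so we can make this weight equal $\omega$, with $s=O(1/|\omega|)$. Then

$$\|S_0^{-1}\|=|\omega|\,\|\operatorname{adj}S_0\|=O(1).$$

Choose the diagonal entries at the original vertices to cancel the diagonal terms produced by these eliminations. The Schur complement of $S$ on the original vertices is then $E'$.

Both $\|S\|$ and $\|S^{-1}\|$ are $N^{O(1)}$. Edges between tiles have fixed weights, so the diagonal entries in tile $v$ depend only on the equations at $v$. It remains to simulate $Sz=b'$, where $b'$ is $b$ padded with zeros.

*Step 2: the Green's function.* Let $G>0$ be the Green's function of $-\Delta+Q$ on $\mathbb Z^d$, where $\Delta$ now denotes the unscaled lattice Laplacian. Define $\gamma>0$ by $2(\cosh\gamma-1)=Q$. Summing over the coordinates $x_\perp$ other than $x_1$ gives

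$$\sum_{x_\perp}G(x_1,x_\perp)=c_0e^{-\gamma|x_1|},\qquad\text{and hence}\qquad G(x)\le c_0e^{-\gamma\|x\|_\infty}. \tag{5}$$

The Fourier transform of $G$ in $x_\perp$ is a one-dimensional Green's function and so is positive. Thus $G(R,x_\perp)\le G(Re_1)$. For large $R$, the terms with $\|x_\perp\|_\infty>2R$ are negligible in (5). Consequently,

$$G(Re_1)=\Omega(R^{1-d}e^{-\gamma R}). \tag{6}$$

The Neumann series for $G$ shows that $\sum_xG(x)e^{\xi(x_1+x_2)}$ is finite whenever $4(\cosh\xi-1)<Q$. This holds for some $\xi\in(\gamma/2,\gamma)$. Put $\gamma'=2\xi$. By symmetry and (5),

$$G(Ra+x)=O(e^{-\gamma'R})\qquad\text{for } a\in\mathbb Z^d,\ \|a\|_1\ge2,\ x=O(1). \tag{7}$$

*Step 3: the wells.* Convolution with $G$ has norm $1/Q$. We can therefore fix a cube $K_0$ for which the matrix $G_0=(G(x-x'))_{x,x'\in K_0}$ has largest eigenvalue $\lambda>2/(3Q)$. This eigenvalue is simple. Its unit eigenvector $\chi$ is positive and has the symmetries of the cube.

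Let $R=\lceil C_2\log N\rceil$. For each vertex $a$ of $S$, place a copy of $K_0$, called a well, at $Ra$. Translate the whole array to the center of the grid. The assumption on $H$ keeps the wells at distance at least $H/4$ from the boundary. Put

$$t=\sum_{x,x'\in K_0}\chi(x)\,G(Re_1+x-x')\,\chi(x'),\qquad \mu_a=\frac1{\lambda+tS_{aa}} .$$

Then $G(Re_1)\le t=O(e^{-\gamma R})$. For large $C_2$, the numbers $tS_{aa}$ are small and $0<\mu_a\le2Q$. Set $q=-Q+\mu_a$ on well $a$, and $q=-Q$ elsewhere.

Let $J$ denote restriction to the wells, and let $D$ multiply well $a$ by $\mu_a$. Let $G_H$ be the inverse of $-\Delta+Q$ on the finite grid. Then $A=G_H^{-1}-J^TDJ$. Whenever

$$\Gamma=D^{-1}-JG_HJ^T$$

is nonsingular, we have

$$A^{-1}=G_H+G_HJ^T\Gamma^{-1}JG_H. \tag{8}$$

By the maximum principle and (5), the entries of $G_H$ between wells differ from those of $G$ by $e^{-\Omega(H)}$.

Split $\Gamma$ according to the span of the translates of $\chi$ and its orthogonal complement. By (5), (7), and the spectral gap of $G_0$,

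$$\Gamma_{11}=tS+O(Ne^{-\gamma'R}),\qquad \|\Gamma_{12}\|=O(Ne^{-\gamma R}),\qquad \|\Gamma_{22}^{-1}\|=O(1).$$

Since $\gamma<\gamma'<2\gamma$, estimate (6) shows that the Schur complement of $\Gamma_{22}$ is $t(S+S')$, where

$$\|S'\|=O\big(N^2R^{d-1}e^{-(\gamma'-\gamma)R}\big).$$

Choose $C_2$ so large that $\|(S+S')^{-1}-S^{-1}\|\le N^{-\alpha-1}$. As $1/t=N^{O(1)}$, formula (8) gives $\|A^{-1}\|=N^{O(1)}$.

Let $b''$ equal $b'_a\chi$ on well $a$, and take $f=J^TDb''$. If $Au=f$, then $w=D(b''+Ju)$ satisfies $\Gamma w=b''$. The $\chi$-components of $tw$ are therefore $(S+S')^{-1}b'$, and they are computed well by well. Replacing $u$ by $\tilde u$ changes them by at most $N^{-\alpha-1}$ when $C$ is large. □

### 3.6. The lower bounds.

For a matrix $U$, let $\Lambda^jU$ be the matrix of its $j\times j$ minors $\det U_{IJ}$. For a random variable, $\|\cdot\|_{2r}$ denotes the $L^{2r}$ norm. The next lemma is proved in Appendix B.

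**Lemma 3.** *Let $U$ be a Haar-distributed $m\times m$ unitary matrix, let $r=\lfloor m/40\rfloor\ge1$, and let $0\le j\le r$. For all complex coefficients $C_{IJ}$,*

$$\Big\|\sum_{|I|=|J|=j}C_{IJ}\det U_{IJ}\Big\|_{2r}\le2^{-j}\Big(\sum|C_{IJ}|^2\Big)^{1/2}.$$

Let $1\le\nu\le m$, $\ell=\nu m$, and $\rho=1-1/\ell$. Consider the following problem.

- Processor 1 holds $U$ and processor 2 holds $V$. Each is block diagonal, with $\nu$ independent Haar unitary blocks of order $m$.
- Both know an index $a$, uniform in $\{1,\dots,\ell\}$. Both also know a matrix $Z$, obtained from a uniform permutation matrix by multiplying its rows by independent uniform phases.
- All these data are independent. The goal is to approximate

$$X=\big((I-\rho W)^{-1}\big)_{aa},\qquad W=ZVU .$$

**Lemma 4.** *Let $m$ be sufficiently large. Suppose that the processors exchange at most $D$ bits. Suppose also that these bits, $Z$, $a$, and the common random source determine a number $\tilde X$ with $\mathbb E|\tilde X-X|^2\le(8\ell)^{-2}$. Then $D=\Omega(\nu m^2)$.*

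*Proof.* We construct a random variable that is correlated with $X$ but is almost orthogonal to every output of a short protocol. Since $|X|\le\ell$, we may assume that $|\tilde X|\le\ell$.

Put $r=\lfloor m/40\rfloor$ and $j=\lfloor\nu r/4\rfloor$. The *profile* of a $j$-element set $S\subseteq\{1,\dots,\ell\}$ is the list $(j_1,\dots,j_\nu)$ of the sizes of its intersections with the blocks. Call the set and its profile *good* if every $j_i\le r$.

The fraction of sets that are not good is at most

$$\nu\binom jr\nu^{-r}\le\nu(e/4)^r\le\tfrac12 .$$

The number of good profiles is at most $(r+1)^\nu\le2^j$. Define

$$\psi=\sum_{S\ \mathrm{good}}\det W_{SS}.$$

*Correlation with $X$.* Fix $U$ and $V$, and average over $Z$. The minor $\det W_{SS}$ contains the phase of each row in $S$ exactly once. Different principal minors are therefore orthogonal. Averaging over the permutation and using the Cauchy–Binet formula gives $\mathbb E|\det W_{SS}|^2=\binom\ell j^{-1}$. Hence $\mathbb E|\psi|^2\le1$.

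Expand $\operatorname{tr}W^s$ as a sum over closed walks of length $s$. Because of the phases, a walk is orthogonal to $\det W_{SS}$ unless $s=j$ and the walk visits each element of $S$ once.

The distribution of $W$ is invariant under permutations of its rows. So each of the $j!$ signed terms in the expansion of $\det W_{SS}$ has the same inner product with $\det W_{SS}$, namely $\mathbb E|\det W_{SS}|^2/j!$. There are $(j-1)!$ cyclic permutations of $S$. Each has sign $(-1)^{j-1}$ and corresponds to $j$ walks. It follows that

$$\mathbb E\big[\,\overline{\det W_{SS}}\ \operatorname{tr}W^s\big]=\delta_{sj}(-1)^{j-1}\binom\ell j^{-1}.$$

The average of $X$ over $a$ is $\ell^{-1}\sum_s\rho^s\operatorname{tr}W^s$. Therefore

$$|\mathbb E\,\bar\psi X|\ge\frac{\rho^j}{2\ell}\ge\frac1{4\ell},\qquad\text{and so}\qquad|\mathbb E\,\bar\psi\tilde X|\ge\frac1{8\ell}. \tag{9}$$

*Correlation with the output.* Fix $Z$, $a$, and the random source. The transcripts partition the pairs $(U,V)$ into at most $2^D$ product sets $\mathcal A\times\mathcal B$, and $\tilde X$ is constant on each. Let $\mu$ denote the distribution of $U$, which is also that of $V$.

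The matrix $\Lambda^jU$ is block diagonal according to profiles. Its block for a profile $\mathbf j$ is $U_{\mathbf j}=\bigotimes_i\Lambda^{j_i}U_i$. By the Cauchy–Binet formula,

$$\psi=\sum_{\mathbf j\ \mathrm{good}}\operatorname{tr}(Z_{\mathbf j}V_{\mathbf j}U_{\mathbf j}),$$

where $Z_{\mathbf j}$ is a diagonal block of $\Lambda^jZ$ and has norm at most 1.

For a good profile, consider a linear combination $\Phi$ of the entries of $U_{\mathbf j}$ whose coefficient vector has norm 1. Expand it as $\Phi=\sum_{I,J}\det(U_1)_{IJ}\,\Phi_{IJ}$, where $\Phi_{IJ}$ depends only on the other blocks. Lemma 3 and Minkowski's inequality give

$$\|\Phi\|_{2r}^2\le4^{-j_1}\Big\|\sum|\Phi_{IJ}|^2\Big\|_r\le4^{-j_1}\sum\|\Phi_{IJ}\|_{2r}^2 .$$

Induction on the blocks yields $\|\Phi\|_{2r}\le2^{-j}$. By duality and Hölder's inequality, we obtain the Frobenius norm bound

$$\Big\|\int_{\mathcal A}U_{\mathbf j}\,d\mu\Big\|_F\le2^{-j}\mu(\mathcal A)^{1-1/(2r)} .$$

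The same holds for $V$. Summing over the at most $2^j$ good profiles gives

$$\Big|\int_{\mathcal A\times\mathcal B}\psi\Big|\le2^{-j}\big(\mu(\mathcal A)\mu(\mathcal B)\big)^{1-1/(2r)} .$$

The measures of the product sets sum to 1. By concavity, and after averaging over the fixed data,

$$|\mathbb E\,\bar\psi\tilde X|\le\ell\,2^{-j+D/(2r)} .$$

Comparison with (9) gives $D\ge2r\big(j-\log_2(8\ell^2)\big)=\Omega(\nu m^2)$. □

**Theorem 4.** *Let two processors hold the halves of the bisection. There is a constant $C$ such that the following hold for all sufficiently large $H$.*

*(a) Suppose that $\varphi$ takes a negative value on $[-P,P]$. Then every $N^{-C}$-accurate protocol for $\kappa=CN$ has cost $\Omega(N)$, even if $q=0$.*

*(b) Suppose that $Q>0$. Then every $N^{-C}$-accurate protocol for $\kappa=N^C$ has cost $\Omega(N/\log^dN)$, even if $p=0$.*

*For $1/3$-accurate protocols, both bounds hold after division by $\log N$.*

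*Proof.* We write the problem of Lemma 4 as a local system. Take $\nu=m^{d-2}$. Arrange the $\ell=m^{d-1}$ coordinates in a $(d-1)$-dimensional array whose rows are the blocks. A *stage* is a unitary matrix that is a direct sum of $1\times1$ blocks and of $2\times2$ blocks acting on adjacent coordinates.

Parallel Givens elimination [20] factors every unitary matrix of order $m$ into at most $2m$ stages. Thus $U$ and $V$ each need at most $2m$ stages, as does $Z$ when $d=2$.

For $d=3$, every permutation of a square array is a product of permutations within rows, within columns, and within rows. Indeed, the bipartite multigraph joining each item's source row to its destination row is $m$-regular. It therefore splits into $m$ perfect matchings, which specify the intermediate columns. Hence $Z$ needs at most $6m$ stages.

Put $n=16m$. Padding with identities, write $W=T_n\cdots T_1$, where the first $n/2$ stages depend only on $U$ and the others only on $V$ and $Z$. In layer $i$ of a grid of side $n$, place vectors $\xi_i,\eta_i,\zeta_i\in\mathbb C^\ell$, subject to

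$$\xi_1=\rho\zeta_1+e_a,\qquad \eta_i=T_i\xi_i,\qquad \xi_{i+1}=\eta_i,\qquad \zeta_n=\eta_n,\qquad \zeta_i=\zeta_{i+1}.$$

Set the unknowns at unused nodes equal to zero. Then $\xi_1=(I-\rho W)^{-1}e_a$.

After separating real and imaginary parts, there are $k=6$ unknowns per node. The matrix has the form $I-\mathcal T$, with $\|\mathcal T\|\le1$ and $\|\mathcal T^{3n}\|\le\rho$. Dividing the equations by 2 gives a local system with

$$\|B^{-1}\|\le\frac{6n}{1-\rho}=96m^d .$$

In case (a), apply Theorem 2 with $m=\Theta(H)$. In case (b), apply Theorem 3 with $\alpha=3$ and $m=\Theta(H/\log H)$. For every $U,V,Z,a$, the resulting system is admissible. Each processor can construct its half without communication.

Run the given protocol. Processor 1 recovers an approximation to $X$, truncates it to modulus at most $\ell$, and announces it with $O(\log N)$ bits. For large $C$, the error is at most $2N^{-3}$ except with probability $N^{-C}$. So the mean square error is below $(8\ell)^{-2}$. Lemma 4 shows that the cost is $\Omega(m^d)$, which proves (a) and (b).

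Finally, suppose that the protocol is only $1/3$-accurate. Maintain an approximation $\tilde u$ and a common bound $\delta\ge\|f-A\tilde u\|$, starting from $\tilde u=0$ and $\delta=1$. Run the protocol on the right-hand side $(f-A\tilde u)/\delta$, and multiply its output by $\delta$ to obtain a correction.

Each processor reports in one bit whether its part of the corrected residual has norm at most $\delta/3$. If both do, accept the correction and halve $\delta$. Each trial succeeds with conditional probability at least $2/3$. Hence $O(\log N)$ trials give an $N^{-C}$-accurate protocol. □

## 4. Consequences and discussion.

### 4.1. Iteration counts.

Theorem 4 also applies to any number of processors whose partition refines the bisection, since the processors on each side can be merged.

Consider a method that sends $O(H^{d-1})$ words of $O(\log N)$ bits across the middle plane in each iteration. Count its set-up traffic in the same units. In case (a), it needs $\Omega(H/\log H)$ iterations in the worst case. In case (b), it needs $\Omega(H/\log^{d+1}H)$. No choice of subdomain solver, transmission condition, coarse space, or Krylov acceleration within this communication budget can avoid that growth.

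The scheme (2) is a centered scheme with diffusion coefficient $\frac12(\varphi(p)+\varphi(-p))$. Its weights are nonnegative exactly when this coefficient is at least $|p|$. Thus the artificial diffusion needed for monotonicity is also the amount needed for communication nearly proportional to the interface.

For centered differences with $q=0$, polynomial condition number, and polynomially small tolerance, the cost on the bisection is $H^{d-1}(\log H)^{O(1)}$ at $P=1$. At every fixed $P>1$, it is $\Omega(H^d)$ under the conditions of Theorem 4(a).

### 4.2. Running time.

Polynomially conditioned monotone systems can be solved in nearly linear time by a randomized algorithm [6]. Theorem 2 shows what an extension beyond the threshold would imply.

**Corollary 1.** *Fix $P>1$, and consider centered differences with $d=2$ and $q=0$. Suppose that all polynomially conditioned systems of this kind can be solved to any inverse-polynomial residual in $N^s(\log N)^{O(1)}$ arithmetic operations, where $s\ge1$. Then all polynomially conditioned dense systems of order $n$ can be solved to such accuracy in $n^{2s}(\log n)^{O(1)}$ operations.*

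*Proof.* Let the dense system be $Ry=b$, scaled so that $n^{-1/2}\le\|R\|\le1$ and $\|b\|\le1$. As in the superspace of [13], give every equation its own copy of every variable. Node $(i,j)$ holds a copy $y_{ij}$ of $y_j$ and a partial sum $z_{ij}$.

For $i\ne j$, equate $y_{ij}$ with its column neighbor nearer the diagonal. Set $z_{ij}$ equal to $R_{ij}y_{ij}$ plus the partial sums at the row neighbors farther from the diagonal. At $(i,i)$, impose $z_{ii}=b_i$.

After scaling by a constant, this is a local system with $k=2$. Errors accumulate along chains of length at most $n$, so its inverse has norm $n^{O(1)}$. For centered differences, $p(\lambda)=1-\lambda$. The embedding of Theorem 2 can therefore be written down in $O(n^2)$ operations, with $N=O(n^2)$. □

## 5. Conclusions and further research.

For the schemes (2), with pointwise coefficient bounds and polynomial conditioning, monotonicity decides the worst-case cost of communication. In the monotone case, the cost is at most the interface size times a polylogarithmic factor. In every other case, the cost across a bisection is the volume of the grid, up to such a factor. The need for many interface exchanges, seen for CARP in [13], is therefore shared in the worst case by every solver that is robust on these classes.

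Several questions remain open. In three dimensions, our hard convection problems have condition number $O(h^{-3})$, and the proof does not reach the $O(h^{-2})$ of the Poisson equation. The velocity fields are not divergence free, and the reaction coefficient in Theorem 3 changes sign. Incompressible flows and Helmholtz equations with a positive refractive index would need other constructions. It would also be of interest to extend the dichotomy to wider stencils and stabilized finite elements.

## Appendix A. Proof of Lemma 1.

Discard the entries below $e^{-C'L}$, for a sufficiently large $C'$. Consider the undirected graph with weights $F_{ij}+F_{ji}$. The volume of a vertex set is the sum of its weighted degrees.

Repeatedly split a part of the graph if it has a cut whose weight is less than $\gamma$ times the volume of its smaller side. Volumes are measured within the part. Charge the cut to the vertices of the smaller side, in proportion to their degrees.

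A vertex is charged $O(L)$ times, since the volume of its part halves each time. For a suitable $\gamma=\Theta(1/L)$, at most half of the total weight is cut. Repeat the procedure on the cut edges. After $O(L)$ repetitions no edges remain. Thus $F$ is a sum of pieces, each of conductance at least $\gamma$, whose vertex counts sum to $O(nL)$.

Let $F'$ be one piece, with $n'$ vertices and positive degrees $D=\operatorname{diag}(d_i)$. Let $\Pi$ project orthogonally onto the complement of $v=D^{1/2}\mathbf 1$. Cheeger's inequality [5] states that

$$\mathcal E_{F'}(y)\ge\tfrac12\gamma^2\,\|\Pi D^{1/2}y\|^2. \tag{10}$$

Put $Y=D^{-1/2}F'D^{-1/2}$. Choose a pair $(i,j)$ with probability

$$\pi_{ij}=F'_{ij}(d_i^{-1}+d_j^{-1})/n',$$

and let $X=Y_{ij}e_ie_j^T/\pi_{ij}$. Then $\mathbb EX=Y$, and each of $\|X\|$, $\|\mathbb EXX^T\|$, and $\|\mathbb EX^TX\|$ is at most $n'$.

Under these bounds, the matrix Bernstein inequality [21] shows that the mean $\hat Y$ of $O(n'\delta^{-2}\log 2n')$ independent copies satisfies $\|\hat Y-Y\|\le\delta$ with positive probability. Fix such a sample, with $\delta=\gamma^2/16$, and set

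$$\tilde F'=D^{1/2}\big(Y-\Pi Y\Pi+\Pi\hat Y\Pi\big)D^{1/2}.$$

This matrix is determined by the sample and the three vectors $v$, $Yv$, and $Y^Tv$. That amounts to $O(n'L^5)$ numbers. By (10),

$$|y^T(\tilde F'-F')z|\le\delta\,\|\Pi D^{1/2}y\|\,\|\Pi D^{1/2}z\|\le\tfrac18\sqrt{\mathcal E_{F'}(y)\,\mathcal E_{F'}(z)} .$$

Sum over the pieces and apply the Cauchy–Schwarz inequality. Rounding the $O(nL^6)$ numbers to $O(L)$ bits each gives the lemma. □

## Appendix B. Proof of Lemma 3.

Write $\Phi(Y)=\sum C_{IJ}\det Y_{IJ}$, and assume that $\sum|C_{IJ}|^2=1$. We first take $Y$ to have independent standard complex Gaussian entries.

Regard $C$ as an element of $\Lambda^j\mathbb C^m\otimes\Lambda^j\mathbb C^m$. Let $\iota_a$ be contraction with the $a$th basis vector, and put

$$D(X)=\sum_{a,b}X_{ab}\,\iota_a\otimes\iota_b .$$

For $w\in\Lambda^{k+1}\otimes\Lambda^{k+1}$, we have

$$\sum_{a,b}\|(\iota_a\otimes\iota_b)w\|^2=(k+1)^2\|w\|^2,\qquad \|D(X)w\|^2\le(k+1)\|X\|_F^2\|w\|^2. \tag{11}$$

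The identity follows by counting. For the inequality, unitary changes of basis in the two factors reduce to the case $X=\operatorname{diag}(s_a)$. The $(I,J)$ entry of $D(X)w$ is then

$$\sum_{a\notin I\cup J}\pm s_a\,w_{I\cup a,\,J\cup a}.$$

Apply the Cauchy–Schwarz inequality and sum over $I$ and $J$. Each entry of $w$ is counted at most $k+1$ times.

The operators $\iota_a\otimes\iota_b$ commute. For $0\le k\le j$, define

$$w_k(Y)=\frac{D(Y)^{j-k}C}{(j-k)!}.$$

Then $w_j=C$ and $w_0=\Phi$. The polynomial $w_k$ is holomorphic and homogeneous of degree $j-k$, and $\partial_{ab}w_k=(\iota_a\otimes\iota_b)w_{k+1}$.

Gaussian integration by parts states that $\mathbb E[Y_{ab}\Psi]=\mathbb E[\bar\partial_{ab}\Psi]$. Apply it to $\Psi=\partial_{ab}\|w_k\|^{2r}$, sum over $a$ and $b$, and use Euler's identity. This gives

$$(j-k)\,\mathbb E\|w_k\|^{2r}=\mathbb E\Big[\|w_k\|^{2r-2}\sum_{a,b}\|\partial_{ab}w_k\|^2+(r-1)\|w_k\|^{2r-4}\sum_{a,b}|\langle w_k,\partial_{ab}w_k\rangle|^2\Big].$$

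The last sum is the supremum of $|\langle w_k,D(X)w_{k+1}\rangle|^2$ over $\|X\|_F=1$. By (11), the right side is therefore at most

$$(k+1)(k+r)\,\mathbb E\big[\|w_k\|^{2r-2}\|w_{k+1}\|^2\big].$$

Put $a_k=(\mathbb E\|w_k\|^{2r})^{1/r}$. Hölder's inequality gives $(j-k)a_k\le(k+1)(k+r)a_{k+1}$. Multiplying these inequalities for $0\le k<j$, we obtain

$$\|\Phi(Y)\|_{2r}^2\le r(r+1)\cdots(r+j-1)\le(2r)^j. \tag{12}$$

Now take the polar decomposition $Y=US$. The factor $U$ is Haar distributed and independent of $S$, and the law of $S$ is invariant under unitary conjugation. By Schur's lemma, $\mathbb E\Lambda^jS=c_jI$ for a scalar $c_j$. Hence $\mathbb E[\Phi(Y)\mid U]=c_j\Phi(U)$.

The number $c_j$ is the expected average of the products of $j$ singular values of $Y$. The arithmetic–geometric mean inequality and Jensen's inequality give

$$c_j\ge\mathbb E|\det Y|^{j/m}\ge\exp\Big(\frac jm\,\mathbb E\log|\det Y|\Big).$$

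The variable $|\det Y|^2$ is a product of independent gamma variables with shapes $1,\dots,m$. The expected logarithm of the $i$th is at least $\log i-0.58$. Thus

$$\mathbb E\log|\det Y|^2\ge\log m!-0.58m\ge m\log(m/5),$$

and so $c_j^2\ge(m/5)^j$.

Conditional expectation does not increase the $L^{2r}$ norm. Therefore (12) yields

$$\|\Phi(U)\|_{2r}^2\le(10r/m)^j\le4^{-j}.\qquad\square$$

## REFERENCES

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, *Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications*, in Proc. SODA, 2019.

[2] D. Alistarh and J. H. Korhonen, *Towards tight communication lower bounds for distributed optimisation*, arXiv:2010.08222.

[3] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, *Minimizing communication in numerical linear algebra*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 866–901.

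[4] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[5] F. R. K. Chung, *Spectral Graph Theory*, AMS, Providence, RI, 1997.

[6] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, *Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations*, in Proc. FOCS, 2018.

[7] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu, *Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs*, in Proc. STOC, 2017.

[8] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu, *Faster algorithms for computing the stationary distribution, simulating random walks, and more*, in Proc. FOCS, 2016.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

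[10] O. G. Ernst and M. J. Gander, *Why it is difficult to solve Helmholtz problems with classical iterative methods*, in Numerical Analysis of Multiscale Problems, Springer, Berlin, 2012, pp. 325–363.

[11] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, *Exponential separations for one-way quantum communication complexity, with applications to cryptography*, in Proc. STOC, 2007.

[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, *Improving the bit complexity of communication for distributed convex optimization*, in Proc. STOC, 2024; arXiv:2403.19146.

[13] D. Gordon and R. Gordon, *Component-averaged row projections: A robust, block-parallel scheme for sparse linear systems*, SIAM J. Sci. Comput., 27 (2005), pp. 1092–1117.

[14] B. Helffer and J. Sjöstrand, *Multiple wells in the semi-classical limit I*, Comm. Partial Differential Equations, 9 (1984), pp. 337–408.

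[15] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, in Proc. FOCS, 2017.

[16] Z.-Q. Luo and J. N. Tsitsiklis, *On the communication complexity of distributed algebraic computation*, J. ACM, 40 (1993), pp. 1019–1047.

[17] W. F. McColl, *Planar crossovers*, IEEE Trans. Comput., 30 (1981), pp. 223–225.

[18] R. Oliveira and B. M. Terhal, *The complexity of quantum spin systems on a two-dimensional square lattice*, Quantum Inf. Comput., 8 (2008), pp. 900–924.

[19] H.-G. Roos, M. Stynes, and L. Tobiska, *Robust Numerical Methods for Singularly Perturbed Differential Equations*, 2nd ed., Springer, Berlin, 2008.

[20] A. H. Sameh and D. J. Kuck, *On stable parallel linear system solvers*, J. ACM, 25 (1978), pp. 81–91.

[21] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[22] J. N. Tsitsiklis and Z.-Q. Luo, *Communication complexity of convex optimization*, J. Complexity, 3 (1987), pp. 231–243.

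[23] S. S. Vempala, R. Wang, and D. P. Woodruff, *The communication complexity of optimization*, in Proc. SODA, 2020; arXiv:1906.05832.

[24] C. N. Yang, *Concept of off-diagonal long-range order and the quantum phases of liquid He and of superconductors*, Rev. Modern Phys., 34 (1962), pp. 694–704.
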